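\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ran}{ran}
\newcommand{\poly}{\mathrm{poly}}

\title{Depth as Width in Quantum Neural Networks:\\ Global Convergence of Gradient Descent}
\author{Claude}
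\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze gradient descent from independent random angles on deep quantum neural networks, that is, circuits that repeat a fixed layer of parameterized gates $L$ times. Simulations suggest that these circuits become easy to train once they are over-parameterized relative to their dynamical Lie algebra $\g$. The closest convergence proofs either insert Haar-random unitaries between the gates or assume that the parameterization is nowhere singular. We remove both hypotheses. For every choice of gates, training approaches Riemannian gradient descent on a compact group at rate $O(1/\sqrt L)$, and it reaches the global minimum with probability tending to one. This holds whenever the observable lies in $i\g$, as it does for QAOA, the Hamiltonian variational ansatz and universal circuits. We then track the dependence on $\dim\g$. For circuits of Pauli rotations, a depth polynomial in $\dim\g$ and in the size of one layer suffices for noisy gradient descent to succeed in polynomial time. No noise is needed to find ground states with universal or matchgate circuits. A parameter count linear in $\dim\g$ does not suffice: a standard circuit with $(\dim\g)^{3/2-c}$ parameters needs superpolynomial time. The proofs view a gradient step as the forward pass of a deep residual network of hidden width one, which averages along its depth.
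\end{abstract}

\tableofcontents

\section{Introduction}

Most quantum machine learning models are parameterized circuits trained by gradient descent (GD). Their losses are non-convex, and shallow circuits can have many poor local minima~\cite{AK}. Simulations show that this difficulty fades with depth: past a certain number of layers, GD from random angles almost always finds a global minimum~\cite{KLM,Wiersema}. Larocca et al.~\cite{Larocca} linked this transition to the Lie algebra $\g$ generated by the gates. They proved that $\dim\g$ bounds the rank of the model's Fisher information, and observed numerically that training succeeds once this rank saturates.

These experiments use \emph{periodic} circuits, in which one layer of $K$ gates is repeated $L$ times and only the initial angles are random. They raise a basic problem:
\begin{center}
\emph{Does GD find a global minimum of every sufficiently deep periodic circuit,\\ and is the required depth governed by $\dim\g$?}
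\end{center}

Two partial answers are known. You, Chakrabarti and Wu~\cite{YCW} prove convergence of gradient flow for a surrogate model in which the trainable gates are separated by independent Haar-random unitaries. Wiedmann et al.~\cite{Wiedmann} prove convergence when the circuit can move in every direction at every value of its parameters and GD terminates. A periodic circuit contains no Haar-random gates, and it violates the surjectivity hypothesis at the zero angles as soon as $K<\dim\g$.

We answer the first question positively for all gates, provided that the observable lies in $i\g$. Without this condition the answer is negative. For circuits of Pauli rotations we also answer the second question: a polynomial size is enough for efficient training, and a linear size is not.

Our starting point is Chizat's analysis of deep residual networks (ResNets)~\cite{Chizat}. He shows that a pass through a randomly initialized ResNet is a stochastic approximation of a \emph{Mean ODE} in the depth variable, before and during training. Depth therefore provides the averaging that is usually attributed to width, even with one unit per layer. We observe that the effect of a gradient step on a circuit is computed by such a ResNet, with one unit per gate. Here the units are not independent, and we need control over polynomially long training times. We handle the first difficulty with a martingale decomposition. For the second, we use the fact that training rotates the units, slowly along the depth, by maps that fix their mean.

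\subsection{Summary of contributions}

The first two results concern arbitrary gates.
\begin{enumerate}
\item Theorem~\ref{thm:limit} shows that the circuit is uniformly non-singular on an $\ell_1$ ball of radius $\Omega(\sqrt L)$ around its initialization. As a consequence, any fixed number of GD steps matches Riemannian GD on a compact group up to $O(1/\sqrt L)$.
\item Theorem~\ref{thm:global} shows that, for observables in $i\g$, GD converges geometrically to a global minimum with probability tending to one as $L\to\infty$.
\end{enumerate}
The other results make the dependence on $\dim\g$ explicit.
\begin{enumerate}[resume]
\item For every circuit of Pauli rotations, Theorem~\ref{thm:noisy} and Proposition~\ref{prop:pauli} show that noisy GD reaches accuracy $\eps$ in polynomial time at depth $\poly(K,\dim\g,1/\eps)$. Theorem~\ref{thm:plain} removes the noise for universal and matchgate circuits. The observable need not have a spectral gap.
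\item Theorem~\ref{thm:lower} gives a standard circuit that is over-parameterized in the sense of~\cite{Larocca}, has $(\dim\g)^{3/2-c}$ parameters, and cannot be trained by GD in polynomial time.
\end{enumerate}
Our polynomials have large degree, and we do not determine the optimal exponent.

\paragraph{Organization} Section~\ref{sec:generic} states the results for generic circuits and Section~\ref{sec:explicit} the explicit bounds. They are proved in Sections~\ref{sec:proof-generic} and~\ref{sec:proof-explicit} respectively. Appendix~\ref{app} states the results that we borrow.

\subsection{Related work}

\paragraph{Convergence of over-parameterized circuits.} The closest work is~\cite{YCW}. The plan of comparing training with a Riemannian gradient flow, by showing that a sum of rank-one operators stays near its mean, is due to that paper. There, the Haar-random gates make the summands independent, and the number of parameters is polynomial in an effective Hilbert space dimension and in a spectral ratio of the observable. We treat the circuit as it is actually run, with discrete steps. Our bounds depend on $\dim\g$, which for matchgate circuits is exponentially smaller than the dimension of the space spanned by the reachable states.

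\paragraph{Landscapes and Riemannian methods.} The absence of traps under a surjectivity assumption is a classical theme in quantum control~\cite{Rabitz,Wiedmann}. It rests on the geometry of linear functions on adjoint orbits~\cite{Atiyah,Brockett}. Several algorithms perform Riemannian descent directly, by appending new gates at each iteration~\cite{WK,Malvetti,Pervez}. We show that ordinary GD on a fixed deep circuit performs such a descent by itself.

\paragraph{Lie-algebraic theory at initialization.} The variance of the loss of a deep random circuit is known in terms of $\g$~\cite{Fontana,Ragone}, under essentially the condition on the observable that we use. This decides whether gradients are small at initialization, but not where GD ends. When $\dim\g$ is polynomial, the loss can often be simulated classically~\cite{Goh}, so our results concern optimization rather than quantum advantage.

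\paragraph{Large-depth limits of ResNets.} Our regime is analogous to the \emph{lazy ODE} regime of~\cite{Chizat}. Each angle moves by $O(1/L)$, while the output moves by $\Theta(1)$ and depends non-linearly on the updates. We take the viewpoint from that paper but do not use its theorems.

\section{Generic circuits in the large-depth limit}\label{sec:generic}

\subsection{Training dynamics of periodic circuits}

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Fix Hermitian matrices $H_1,\dots,H_K$ with $\|H_k\|\le1$, and extend the list by $H_{j+K}=H_j$. A circuit of depth $L$ has $P=KL$ angles. Given a density matrix $\rho$ and a Hermitian observable $O$ with $\|O\|\le1$, the circuit and its loss are
\[
U(\theta)=e^{-i\theta_1H_1/2}\cdots e^{-i\theta_PH_P/2},\qquad \Ll(\theta)=\tr\big(O\,U(\theta)\rho\, U(\theta)^*\big).
\]
For a distribution $\mu_0$ on $\RR$ and a learning rate $\eta>0$, GD is the iteration
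\begin{equation}\label{eq:GD}
\theta^0_j\overset{iid}{\sim}\mu_0,\qquad \theta^{t+1}=\theta^t-\frac{\eta}{P}\nabla\Ll(\theta^t).
\end{equation}
The dynamical Lie algebra $\g$ is the real Lie algebra generated by $iH_1,\dots,iH_K$.

\begin{assumption}\label{ass:main}
The $H_k$ do not all commute, $\mu_0$ has a density, and $iO\in\g+i\RR I$.
\end{assumption}

\paragraph{Examples} In the quantum approximate optimization algorithm (QAOA)~\cite{QAOA} and in the Hamiltonian variational ansatz~\cite{Wiersema}, $O$ is a linear combination of the $H_k$, so the condition on $O$ holds. For a \emph{universal} circuit on $n$ qubits, $\g=\mathfrak{su}(2^n)$ and it holds for every $O$. Circuits that alternate Pauli rotations with a fixed layer of controlled-$\mathsf Z$ gates are also of the above form: that layer is an involution, so two consecutive layers form a product of Pauli rotations.

\paragraph{Expression in the Lie algebra} The algebra $\g$ is the direct sum of its center and the semisimple algebra $V=[\g,\g]$. Let $m=\dim V\le\dim\g$. For $X,Y\in V$, set
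\[
\ip XY=-\tfrac1m\tr(\ad_X\ad_Y),\qquad |X|=\ip XX^{1/2},\qquad \|X\|=\|\ad_X\|,
\]
where $\ad_X=[X,\cdot]$ acts on $V$. Each $\ad_X$ is skew-symmetric, and $|X|\le\|X\|\le\sqrt m\,|X|$. The maps $e^{\ad_X}$ generate a compact connected group $G$ of rotations of $V$.

Let $X_j$ be the component of $-iH_j/2$ in $V$. These elements generate $V$ and satisfy $\|X_j\|\le1$. Define
\[
R_j(\theta)=e^{\theta_1\ad_{X_1}}\cdots e^{\theta_j\ad_{X_j}},\qquad Y_j(\theta)=R_{j-1}(\theta)X_j,\qquad S(\theta)=\frac1P\sum_{j=1}^PY_j\otimes Y_j,
\]
where $R_0=I$ and $(Y\otimes Y)\xi=\ip Y\xi Y$. The map $R(\theta)\coloneqq R_P(\theta)$ is conjugation by $U(\theta)$, and $\partial_jR=\ad_{Y_j}R$. The circuit is thus non-singular at $\theta$ exactly when $S(\theta)$ is invertible.

By Lemma~\ref{lem:form} below, $\Ll(\theta)=F(R(\theta))$ for a smooth function $F$ on $G$. Define $\nabla F(R)\in V$ by $\ip{\nabla F(R)}\xi=\frac{d}{du}F(e^{u\ad_\xi}R)|_{u=0}$. Then
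\begin{equation}\label{eq:partial}
\partial_j\Ll(\theta)=\ip{Y_j(\theta)}{\nabla F(R(\theta))}.
\end{equation}
Every element of $G$ equals $R(\theta)$ at some depth. Hence $E^\star\coloneqq\min_GF$ is the lowest loss that the gates can reach at any depth.

\subsection{Training dynamics of the limit model}

For $\Delta\in\RR^P$, let $W_j=R_j(\theta+\Delta)R_j(\theta)^{-1}$. Directly from the definitions,
\begin{equation}\label{eq:resnet}
W_0=I,\qquad W_j=W_{j-1}\,e^{\Delta_j\ad_{Y_j(\theta)}},\qquad Y_j(\theta+\Delta)=W_{j-1}Y_j(\theta).
\end{equation}
For a GD step, $\Delta_jY_j=-\frac\eta P(Y_j\otimes Y_j)\nabla F$. The recursion for $W_j$ is then a ResNet of depth $P$, hidden width one and residual scale $1/P$, whose $j$-th unit is $Y_j\otimes Y_j$. The natural candidate for the mean unit is the Haar average
\[
\bar S=\frac1K\sum_{k=1}^K\int_G (RX_k)\otimes(RX_k)\,dR.
\]
It commutes with $G$, and its smallest eigenvalue $s$ lies in $(0,1]$, see~\eqref{eq:haar}. Replacing every unit by $\bar S$ gives the Mean ODE $\partial_uW=-\eta W\ad_{\bar S\nabla F}$ on $u\in[0,1]$. Its solution leads to the limit dynamics
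\begin{equation}\label{eq:limit}
\bar R^{0}=R(\theta^0),\qquad \bar R^{t+1}=\Phi(\bar R^t),\qquad \Phi(R)\coloneqq\exp\big(-\eta\ad_{\bar S\nabla F(R)}\big)R .
\end{equation}
This is Riemannian GD on $G$ for the bi-invariant metric $\ip{\xi}{\bar S^{-1}\xi}$.

\subsection{Convergence theorem: the large-depth limit}

\begin{theorem}[Large-depth limit]\label{thm:limit}
Under Assumption~\ref{ass:main}, there is a finite $\tau$, depending only on the gates and on $\mu_0$, with the following property. For all $L\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
\|S(\theta)-\bar S\|_F\le4\tau\big(1+2\|\theta-\theta^0\|_1\big)\sqrt{\frac{\log(2/\delta)}{L}}\qquad\text{for all }\theta\in\RR^P .
\end{equation}
On the same event, for every $T$ there is a constant $c$, independent of $L$ and $\delta$, such that
\begin{equation}\label{eq:track}
\max_{t\le T}\|R(\theta^t)-\bar R^t\|\le c\sqrt{\frac{\log(2/\delta)}{L}} .
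\end{equation}
\end{theorem}

Three features of this statement deserve mention.
\begin{itemize}
\item A GD step has $\ell_1$ length at most $\eta$. Singular points may exist at every depth, but by~\eqref{eq:uniform} GD needs $\Omega(\sqrt L/\eta)$ steps to reach one.
\item The bound~\eqref{eq:uniform} is linear in the distance travelled and does not refer to the loss or the algorithm. This makes polynomial bounds possible.
\item The proof of~\eqref{eq:track} applies to any smooth $F$, for instance to a square loss over a training set of input states.
\end{itemize}

\paragraph{Proof idea: averaging along depth} At initialization, $R_j$ is a random walk on $G$, and $\tau$ measures its mixing time. All partial sums of the centered units $Y_j\otimes Y_j-\bar S$ are then $O(P/\sqrt L)$. By~\eqref{eq:resnet}, moving the angles conjugates the $j$-th unit by $W_{j-1}$. This rotation may be large, but it fixes $\bar S$, and its total variation in $j$ is at most $\|\Delta\|_1$. A summation by parts shows that the cancellations survive.

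\subsection{Convergence theorem: global optimality}

\begin{theorem}[Global convergence]\label{thm:global}
Under Assumption~\ref{ass:main}, there is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and $\delta\in(0,1)$, there are $L_0,C,c>0$ with the following property. For every $L\ge L_0$, with probability at least $1-\delta$, the iterates~\eqref{eq:GD} converge and
\[
\Ll(\theta^t)-E^\star\le Ce^{-ct}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

For QAOA with its standard mixer and initial state, $E^\star$ is the optimal value of the combinatorial problem~\cite{QAOA}. On every instance, GD from random angles therefore finds an optimal solution with probability tending to one as the depth grows.

\begin{remark}[The condition on $O$ cannot be dropped]
Take single-qubit $\mathsf X$ and $\mathsf Y$ rotations on two qubits, $\rho=|00\rangle\langle00|$, and $O=-(2\mathsf Z_1\mathsf Z_2+\mathsf Z_1+\mathsf Z_2)/4$. The loss is $-(2z_1z_2+z_1+z_2)/4$, where $z_i\in[-1,1]$ is the mean of $\mathsf Z_i$. Its minimum is $-1$, and $(-1,-1)$ is a strict local minimum of value $0$. For small $\eta$, each step decreases the loss and moves $z_i$ by at most $\eta$, so GD started near this point is trapped. By Lemma~\ref{lem:mixing}, such a start has probability bounded away from zero as $L\to\infty$.
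\end{remark}

\section{Pauli circuits and explicit scalings in $\dim\g$}\label{sec:explicit}

\subsection{Convergence theorems at polynomial depth}

On a quantum device, partial derivatives are estimated from finitely many measurements. A simple model of this is GD with Gaussian noise of level $\sigma\ge0$:
\begin{equation}\label{eq:noisy}
\theta^{t+1}=\theta^t-\frac\eta P\big(\nabla\Ll(\theta^t)+\sigma\zeta^t\big),\qquad\zeta^t\overset{iid}{\sim}\mathcal N(0,I_P),
\end{equation}
where the noise is independent of $\theta^0$.

\begin{theorem}[Polynomial depth and time]\label{thm:noisy}
There are absolute polynomials $q,q'$ such that the following holds under Assumption~\ref{ass:main}. Let $\eps,\delta\in(0,1)$ and $L\ge q(K,m,\tau,1/s,1/\eps,1/\delta)$. There are $\eta,\sigma>0$ and $T\le q'(m,1/s,1/\eps,\log(P/\delta))$, which do not depend on $O$ or $\rho$, such that the iterates~\eqref{eq:noisy} satisfy
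\[
\P\Big(\min_{t\le T}\Ll(\theta^t)\le E^\star+\eps\Big)\ge1-\delta .
\]
\end{theorem}

We speak of a \emph{Pauli circuit} when each $H_k$ is a tensor product of Pauli matrices and $\mu_0$ is uniform on $[0,2\pi]$.

\begin{proposition}\label{prop:pauli}
Every Pauli circuit with $m>0$ has $\tau\le9Km^3$ and $s\ge2/(Km^2)$.
\end{proposition}

For all Pauli circuits, depth $\poly(K,\dim\g,1/\eps,1/\delta)$ is therefore sufficient. For the two most studied families, the random initialization can replace the noise. A \emph{matchgate} circuit on $n\ge3$ qubits is one whose algebra $\g\cong\mathfrak{so}(2n)$ is spanned by the products $\gamma_a\gamma_b$, $a<b$, of the Majorana operators (see~\ref{F:fermion}).

\begin{theorem}[Polynomial depth and time without noise]\label{thm:plain}
Consider a Pauli circuit in one of two settings:
\begin{enumerate}[label=(\alph*)]
\item the circuit is universal, $\rho$ is pure, and $O$ is arbitrary;
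\item the circuit is a matchgate circuit, $\rho$ is a computational basis state, $iO\in\g$, and the ground energy is reachable, that is, $E^\star=\lambda_{\min}(O)$.
\end{enumerate}
There is an absolute polynomial $q=q(K,m,1/\eps,1/\delta)$ such that, if $\eps,\delta\in(0,1)$, $L\ge q$ and $\eta\le1/q$, then with probability at least $1-\delta$ the iterates~\eqref{eq:GD} satisfy $\Ll(\theta^t)\le\lambda_{\min}(O)+\eps$ for all $t\ge q/\eta$.
\end{theorem}

In setting (b) we have $m=n(2n-1)$, so depth and time are polynomial in $K$ and in the number of qubits. We do not know whether the noise in Theorem~\ref{thm:noisy} can be removed in general.

\subsection{A linear number of parameters is not enough}

Let $n\ge4$ be even. Consider the Pauli circuit with layer $\mathsf Z_1,\dots,\mathsf Z_n,\mathsf X_1\mathsf X_2,\dots,\mathsf X_{n-1}\mathsf X_n$, the state $\rho=|0^n\rangle\langle0^n|$, and $O=i\gamma_1\gamma_{2n}$. This is an instance of setting (b), with $E^\star=-1$. The gates act as rotations of adjacent coordinates of $\RR^{2n}$. By Givens elimination, they realize all of $SO(2n)$ once $L\ge2n$. By Sard's theorem and analyticity, the Jacobian then has full rank almost everywhere, so the circuit is over-parameterized in the sense of~\cite{Larocca}.

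\begin{theorem}[Lower bound]\label{thm:lower}
For this circuit, let $\beta=2\exp(-(n-1)^2/(32L))$. Let $\eta>0$, $\sigma\ge0$ and $T\ge1$ satisfy $(1+\eta)T\le1/(3\beta)$. With probability at least $1-2\beta^3$, the iterates~\eqref{eq:noisy} satisfy $|\Ll(\theta^t)|\le2\beta$ for all $t\le T$.
\end{theorem}

Take $L=\lfloor n^{2-2c}\rfloor$ with $0<c<1/2$. The circuit then has $\Theta((\dim\g)^{3/2-c})$ parameters. Yet GD with any polynomially bounded learning rate makes no progress for $\exp(\Omega(n^{2c}))$ steps.

\section{Proofs for generic circuits}\label{sec:proof-generic}

\subsection{Stochastic approximation along the depth}

Write $V=\bigoplus_aV_a$ as a sum of simple ideals, with dimensions $m_a$ and orthogonal projections $I_a$. For every $X\in V$,
\begin{equation}\label{eq:haar}
\int_G(RX)\otimes(RX)\,dR=\sum_a\frac{|I_aX|^2}{m_a}\,I_a .
\end{equation}
Indeed, the left side is symmetric and commutes with all $\ad_Y$, so its eigenspaces are ideals. It is thus a scalar on each $V_a$, and the trace identifies the scalar. Since the $X_k$ generate $V$, each $I_aX_k$ is nonzero for some $k$, so $s>0$. Also $s\le\tr\bar S\le1$.

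\begin{lemma}[Mixing]\label{lem:mixing}
Assume that $\mu_0$ has a density. Let $\pi$ be a finite-dimensional orthogonal or unitary representation of $G$ without nonzero invariant vectors. Then $\|\E\,\pi(R_K(\theta^0))\|<1$. Consequently, $R(\theta^0)$ converges in law to the Haar measure as $L\to\infty$.
\end{lemma}
\begin{proof}
The expectation is the product of the normal operators $\E\exp(\theta^0_k\,d\pi(X_k))$, $k\le K$. Since $\mu_0$ has a density, the $k$-th factor is the identity on $\ker d\pi(X_k)$ and a strict contraction on its orthogonal complement. A vector whose norm is preserved by the product is therefore annihilated by every $d\pi(X_k)$. It is then invariant, hence zero. The layers are independent, so $\E\,\pi(R(\theta^0))\to0$, and the second claim follows from the Peter--Weyl theorem.
\end{proof}

We measure the quality of the averaging by
\[
\Sigma_j(\theta)=\frac1P\sum_{i\le j}\big(Y_i(\theta)\otimes Y_i(\theta)-\bar S\big),\qquad\omega(\theta)=\max_{j\le P}\|\Sigma_j(\theta)\|_F .
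\]
Let $\mathcal S_0$ be the space of symmetric operators on $V$ that are orthogonal to all operators commuting with $G$. By Lemma~\ref{lem:mixing}, the map $\Tt M=\E[R_K(\theta^0)MR_K(\theta^0)^\top]$ is a strict contraction of $\mathcal S_0$. Let $C_1=\frac1K\sum_{k\le K}Y_k(\theta^0)\otimes Y_k(\theta^0)-\bar S$. This is the orthogonal projection onto $\mathcal S_0$ of an operator of Frobenius norm at most $1$, so $\|C_1\|_F\le1$. We define
\[
\Gamma=(I-\Tt)^{-1}\E C_1\in\mathcal S_0,\qquad\tau=1+2\|\Gamma\|_F .
\]
The next proof uses $\Gamma$ as a corrector, in the manner of Gordin~\cite{Gordin}.

\begin{lemma}[Averaging at initialization]\label{lem:init}
With probability at least $1-\delta$, $\omega(\theta^0)\le4\tau\sqrt{\log(2/\delta)/L}$.
\end{lemma}
\begin{proof}
Define $C_\ell$ like $C_1$, but from the angles of layer $\ell$. Let $\Rr_\ell$ be conjugation by $R_{K\ell}(\theta^0)$. Since $\Rr_\ell$ fixes $\bar S$, we have $L\Sigma_{K\ell}=\sum_{i\le\ell}\Rr_{i-1}C_i$. Set
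\[
M_i=\Rr_{i-1}C_i+\Rr_i\Gamma-\Rr_{i-1}\Gamma .
\]
Then $\|M_i\|_F\le\tau$. Given the first $i-1$ layers, $M_i$ has mean $\Rr_{i-1}(\E C_1+\Tt\Gamma-\Gamma)=0$. Moreover, $L\Sigma_{K\ell}=\sum_{i\le\ell}M_i+\Gamma-\Rr_\ell\Gamma$, and $\Sigma_j$ varies by at most $2/L$ within a layer. By~\ref{F:pinelis}, with probability at least $1-\delta$,
\[
\omega(\theta^0)\le\tau\sqrt{\frac{2\log(2/\delta)}L}+\frac{2\|\Gamma\|_F+2}{L}\le4\tau\sqrt{\frac{\log(2/\delta)}L}.\qedhere
\]
\end{proof}

\begin{lemma}[Propagation of averaging]\label{lem:propagation}
Let $\theta,\Delta\in\RR^P$.
\begin{enumerate}[label=(\roman*)]
\item We have $\omega(\theta+\Delta)\le(1+2\|\Delta\|_1)\,\omega(\theta)$.
\item If $\Delta_j=-\ip{Y_j(\theta)}{\xi}/P$ for some $\xi\in V$ and all $j$, then
\[
\big\|R(\theta+\Delta)-e^{-\ad_{\bar S\xi}}R(\theta)\big\|\le\sqrt m\,|\xi|(1+2|\xi|)\,\omega(\theta)+|\xi|^2/P .
\]
\end{enumerate}
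\end{lemma}
\begin{proof}
If $\Lambda_j$ are linear maps of norm at most $1$ on a normed space, summation by parts gives
\begin{equation}\label{eq:abel}
\Big\|\sum_j\Lambda_jv_j\Big\|\le\Big(1+\sum_j\|\Lambda_{j+1}-\Lambda_j\|\Big)\max_j\Big\|\sum_{i\le j}v_i\Big\| .
\end{equation}
By~\eqref{eq:resnet}, $\|W_j-W_{j-1}\|\le|\Delta_j|$.

(i) Since $W_{i-1}$ commutes with $\bar S$, we have $\Sigma_j(\theta+\Delta)=\sum_{i\le j}W_{i-1}(\Sigma_i(\theta)-\Sigma_{i-1}(\theta))W_{i-1}^\top$. Apply~\eqref{eq:abel} in Frobenius norm, noting that consecutive conjugations differ by at most $2|\Delta_i|$.

(ii) Let $D_j=\Delta_j\ad_{Y_j}$ and $D=-\ad_{\bar S\xi}/P$. Both have norm at most $|\xi|/P$, because $\bar S\xi$ is an average of vectors $\ip Y\xi Y$ with $\|Y\|\le1$. By telescoping,
\[
W_P-e^{PD}=\sum_{j=1}^PW_{j-1}\big(e^{D_j}-e^D\big)e^{(P-j)D}.
\]
Replacing $e^{D_j}-e^D$ by $D_j-D$ costs at most $|\xi|^2/P$ in total. The partial sums of $D_j-D$ equal $-\ad_{\Sigma_j\xi}$, which has norm at most $\sqrt m\,\omega(\theta)|\xi|$. Consecutive maps $M\mapsto W_{j-1}Me^{(P-j)D}$ differ by at most $2|\xi|/P$, so~\eqref{eq:abel} gives the claim.
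\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

Since $S-\bar S=\Sigma_P$, the bound~\eqref{eq:uniform} follows from Lemmas~\ref{lem:init} and~\ref{lem:propagation}(i).

By~\eqref{eq:partial}, $\|\theta^t-\theta^0\|_1\le\eta t\sup_G|\nabla F|$. Hence $\omega(\theta^t)\le c\,\omega(\theta^0)$ for $t\le T$, with $c$ independent of $L$. Lemma~\ref{lem:propagation}(ii) with $\xi=\eta\nabla F(R(\theta^t))$ gives
\[
\|R(\theta^{t+1})-\Phi(R(\theta^t))\|\le c'\big(\omega(\theta^0)+1/P\big).
\]
The map $\Phi$ is smooth on the compact group $G$, hence Lipschitz. An induction on $t$ proves~\eqref{eq:track}.\qed

\subsection{The landscape of the limit model}

\begin{lemma}[Form of the loss]\label{lem:form}
Under Assumption~\ref{ass:main}, $\Ll=F\circ R$ with $F(R)=c+\ip A{RB}$, for some $c\in\RR$ and $A,B\in V$ with $\|A\|,\|B\|\le m$. Writing $X=RB$, we have
\begin{equation}\label{eq:derivatives}
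\nabla F(R)=[X,A],\qquad\frac{d^2}{du^2}F(e^{u\ad_\xi}R)\Big|_{u=0}=\ip\xi{\ad_A\ad_X\xi}.
\end{equation}
\end{lemma}
\begin{proof}
Write $O=O_0-iA$, where $A\in V$ and $O_0$ commutes with the gates. Let $B\in V$ represent the real linear form $Y\mapsto-i\tr(Y\rho)$. Then $\Ll=\tr(O_0\rho)+\ip{R^{-1}A}B$, which has the stated form.

Multiplying $I_aA$ and dividing $I_aB$ by the same number leaves $F$ unchanged. If one of them vanishes, we may set both to zero. So we may assume that $|I_aA|=|I_aB|$ for all $a$. By~\eqref{eq:haar}, the Haar variance of $F$ is $\sum_a|I_aA|^4/m_a$, and it is at most $1$ because $|F|\le1$. The Cauchy--Schwarz inequality gives $|A|^2=|B|^2\le\sqrt m$, whence $\|A\|,\|B\|\le m$. The formulas~\eqref{eq:derivatives} follow from the skew-symmetry of $\ad$.
\end{proof}

It is classical that such functions have no spurious local minima. We need a quantitative version with no dependence on spectral gaps. Let $\gap(A,X)=\ip AX-\min_{R\in G}\ip A{RX}$.

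\begin{lemma}[Approximate local minima are nearly global]\label{lem:saddle}
Let $\|A\|,\|X\|\le\Lambda$ and $\eps_1,\eps_2\ge0$. If $|[A,X]|\le\eps_1$ and $\ip\xi{\ad_A\ad_X\xi}\ge-\eps_2|\xi|^2$ for all $\xi$, then
\[
\gap(A,X)\le36\,m\,\eps_2+114\,m^2\Lambda\sqrt{\eps_1}.
\]
\end{lemma}
\begin{proof}
By homogeneity we take $\Lambda=1$. We use the notation of~\ref{F:roots}.

\textbf{Commuting case.} Suppose that $A,X\in\mathfrak t$. Choose the positive roots so that $A=\sum_ia_i\varpi_i$ with $a_i\ge0$. Write $-X=\sum_jy_j\,w\varpi_j$, with $y_j\ge0$ and $w$ in the Weyl group. For a fixed root $\alpha$, the integers $\alpha(w\varpi_j)$ are all nonnegative or all nonpositive. Therefore
\[
\sum_{\alpha>0}\big(\alpha(A)\alpha(X)\big)_+=\sum_{i,j}a_iy_jn_{ij},\qquad n_{ij}\coloneqq\sum_{\alpha>0}\big(-\alpha(\varpi_i)\alpha(w\varpi_j)\big)_+\in\{0,1,2,\dots\}.
\]
If $n_{ij}=0$, then $\gap(\varpi_i,-w\varpi_j)=0$ by~\ref{F:kostant}. Otherwise this gap is at most $2|\varpi_i||\varpi_j|\le72\le72n_{ij}$. Since $\gap$ is sublinear in each argument,
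\[
\gap(A,X)\le72\sum_{\alpha>0}\big(\alpha(A)\alpha(X)\big)_+ .
\]
On the plane $V_\alpha$, the operator $\ad_A\ad_X$ equals $-\alpha(A)\alpha(X)$. Each of the at most $m/2$ terms is thus at most $\eps_2$, and $\gap(A,X)\le36m\eps_2$.

\textbf{General case.} Let $h=\sqrt{\eps_1}>0$. Write $A=\sum_ia_i\varpi_i$ as above, and set $A'=\sum_{i:\,a_i>h}a_i\varpi_i$. Then $\|A'\|\le1$ and $\|A-A'\|\le2mh$. Let $X'$ be the orthogonal projection of $X$ onto $\ker\ad_{A'}$. A positive root with $\alpha(A')\ne0$ satisfies $\alpha(A)>h$. Hence $h|X-X'|\le|[A,X]|\le h^2$, and $\|X-X'\|\le mh$.

Replacing $(A,X)$ by the commuting pair $(A',X')$ therefore changes $\ad_A\ad_X$, and each value $\ip A{RX}$, by at most $3mh$. The commuting case gives $\gap(A,X)\le36m(\eps_2+3mh)+6mh$.
\end{proof}

\paragraph{Rescaled variables} Each differentiation of $\Ll$ inserts a commutator with some $H_j/2$, which does not increase operator norms. All partial derivatives of $\Ll$, of any order, are thus bounded by $1$. Put $x=\sqrt P\,\theta$ and $f(x)=\Ll(\theta)$. Then $f$, $\nabla f$ and $\nabla^2f$ are $1$-Lipschitz, and
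\begin{equation}\label{eq:rescaled}
\|\theta-\theta'\|_1\le\|x-x'\|_2,\qquad\|\nabla f(x)\|_2^2=\ip{\nabla F}{S(\theta)\nabla F}.
\end{equation}
The iteration~\eqref{eq:noisy} becomes $x^{t+1}=x^t-\eta(\nabla f(x^t)+\sigma\zeta^t/\sqrt P)$. For $\sigma=0$ and $\eta\le1$, each step decreases $f$ by at least $\frac\eta2\|\nabla f(x^t)\|_2^2$.

\subsection{Proof of Theorem~\ref{thm:global}}

We may assume that $F$ is not constant. By~\ref{F:bott}, its set $\mathcal C$ of critical values is finite, and for some $c_0\in(0,1]$,
\begin{equation}\label{eq:PL}
|\nabla F(R)|^2\ge c_0\,\mathrm{dist}(F(R),\mathcal C)\qquad\text{for all }R\in G .
\end{equation}
Let $\eps_0$ be half the distance from $E^\star$ to the next critical value. Choose $\eta_0\le1$ so that, for $\eta\le\eta_0$, the differential of $\Phi$ is everywhere invertible and $F(\Phi(R))\le F(R)-\frac{\eta s}2|\nabla F(R)|^2$.

\paragraph{Step 1. The limit dynamics is almost surely optimal.} Along any orbit of $\Phi$, the gradient tends to zero and $F$ decreases to a critical value. By~\eqref{eq:PL}, this convergence is eventually geometric. The descent inequality then makes the step lengths summable, so the orbit converges to a critical point.

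At a critical point, the differential of $\Phi$ is $I-\eta\bar S\ad_A\ad_X$, and $\ad_A\ad_X$ is symmetric. If the point is not a global minimizer, this symmetric operator has a negative eigenvalue by Lemma~\ref{lem:saddle}. Since $\bar S$ is positive definite, the differential then has an eigenvalue larger than $1$. By~\ref{F:lee}, $F(\Phi^t(R))\downarrow E^\star$ for Haar-almost every $R$.

\paragraph{Step 2. The circuit gets below the second critical value.} Choose $T$ so that the open set $\{R:F(\Phi^T(R))<E^\star+\eps_0/2\}$ has Haar measure larger than $1-\delta/2$. By Lemma~\ref{lem:mixing}, for large $L$ it contains $R(\theta^0)$ with probability at least $1-\delta/2$. Intersect this event with that of Theorem~\ref{thm:limit} at level $\delta/2$. For large $L$, \eqref{eq:track} shows that $e_t\coloneqq\Ll(\theta^t)-E^\star$ satisfies $e_T\le\eps_0$.

\paragraph{Step 3. Conclusion.} Let $\lambda=1-\eta sc_0/4$ and $D=\eta T+\sum_{i\ge0}\sqrt{2\eta\eps_0\lambda^i}$. These numbers do not depend on $L$. For large $L$, \eqref{eq:uniform} gives $S(\theta)\succeq\frac s2I$ whenever $\|x-x^0\|_2\le D$.

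Suppose that $x^t$ lies in this ball and $e_t\le\eps_0$. By~\eqref{eq:rescaled} and~\eqref{eq:PL}, $\|\nabla f(x^t)\|_2^2\ge sc_0e_t/2$. The descent inequality for $f$ gives
\[
e_{t+1}\le\lambda e_t,\qquad\|x^{t+1}-x^t\|_2\le\sqrt{2\eta e_t}.
\]
Since $\|x^T-x^0\|_2\le\eta T$, an induction shows that for all $t\ge T$ the iterates stay in the ball and $e_t\le\eps_0\lambda^{t-T}$. Their steps are summable, so they converge. For $t<T$ we use $e_t\le2$.\qed

\section{Proofs of the explicit bounds}\label{sec:proof-explicit}

\subsection{Proof of Theorem~\ref{thm:noisy}}

\paragraph{Step 1. A stationary point in the non-singular region.} Apply~\ref{F:jin} to $f$, with failure probability $\delta/3$ and accuracy $\eps_0=(\eps s^{3/2}/(260m^3))^2$. This determines $\eta,\sigma,T$, and yields an iterate $x$ with
\[
\|\nabla f(x)\|_2\le\eps_0,\qquad\nabla^2f(x)\succeq-\sqrt{\eps_0}\,I .
\]
The first $T$ steps have expected total length at most $\eta T(1+\sigma)$. With probability at least $1-\delta/3$, their length is at most $D=3\eta T(1+\sigma)/\delta$. Now $D$ is bounded by a polynomial in $m$, $1/s$, $1/\eps$, $1/\delta$ and $\log P$. For a suitable $q$, every $L\ge q$ therefore satisfies $4\tau(1+2D)\sqrt{\log(6/\delta)/L}\le s/2$. By~\eqref{eq:uniform}, with total probability at least $1-\delta$, the iterate $x$ also satisfies $S\succeq\frac s2I$.

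\paragraph{Step 2. Transfer to the group.} By~\eqref{eq:rescaled}, $|\nabla F|\le\eps_1\coloneqq\eps_0\sqrt{2/s}$. Fix $\xi\in V$ with $|\xi|=1$, and let $\Delta_j=\ip{Y_j}{S^{-1}\xi}/P$. Then
\[
\sum_j\Delta_jY_j=\xi,\qquad\|\Delta\|_1^2\le P\|\Delta\|_2^2=\ip\xi{S^{-1}\xi}\le2/s .
\]
By~\eqref{eq:resnet}, the second derivative of $u\mapsto R(\theta+u\Delta)R(\theta)^{-1}$ at zero is $\ad_\xi^2+\ad_\chi$, where $\chi=\sum_{i<j}\Delta_i\Delta_j[Y_i,Y_j]$ satisfies $|\chi|\le1/s$. Consequently,
\[
\ip\xi{\ad_A\ad_X\xi}+\ip\chi{\nabla F}=\frac{d^2}{du^2}\Ll(\theta+u\Delta)\Big|_{u=0}\ge-\frac{2\sqrt{\eps_0}}s .
\]
Lemma~\ref{lem:saddle} applies with $\Lambda=m$ and $\eps_2=(2\sqrt{\eps_0}+\eps_1)/s$. It gives $\Ll(\theta)-E^\star\le260\,m^3s^{-3/2}\sqrt{\eps_0}=\eps$.\qed

\subsection{Proof of Proposition~\ref{prop:pauli}}

We use the standard reduction of second moments to a Markov chain on Pauli strings~\cite{HL}.

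The algebra $\g$ is spanned by nested commutators of the generators, and each is a multiple of a Pauli string. Let $\mathcal Q$ be the set of strings that arise in this way and anticommute with some $H_k$. Such a string $Q$ is proportional to $[H_k,[H_k,Q]]$, and the other strings that arise are central. Hence $(iQ)_{Q\in\mathcal Q}$ is a basis of $V$. It is orthogonal, because $\ad_{iQ}\ad_{iQ'}$ has zero diagonal in this basis when $Q\ne Q'$.

Gate $k$ fixes the strings that commute with $H_k$. It groups the others into pairs $\{Q,Q'\}$ with $Q'\propto H_kQ$, and rotates each such plane by its angle. These pairs, over all $k$, form a graph on $\mathcal Q$. Every connected component contains a generator.

Identify diagonal operators on $V$ with vectors $w\in\RR^{\mathcal Q}$. Averaging over the angle of gate $k$ replaces $w(Q)$ and $w(Q')$ by their mean on each pair. On diagonal operators, $\Tt$ is thus a product of $K$ orthogonal projections.

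Let $w$ be a unit vector with zero mean on each component, and let $\kappa=1-\|\Tt w\|_2^2$. By Pythagoras, the squared lengths of the $K$ successive projection steps sum to $\kappa$. Every intermediate vector is therefore within $\sqrt{K\kappa}$ of $w$. Each pair is equalized in one of these vectors, so $|w(Q)-w(Q')|\le\sqrt{2K\kappa}$ on every edge. Since the means vanish, $\|w\|_\infty\le m\sqrt{2K\kappa}$, which gives $1\le2Km^3\kappa$. Thus
\[
\|\Tt w\|_2\le1-\frac1{4Km^3}.
\]

It follows that $\bar S=\lim_\ell\Tt^\ell(\frac1K\sum_kX_k\otimes X_k)$ is diagonal, and is obtained by averaging over components. A non-central generator rotates at least one plane, so $|X_k|^2\ge2/m$, and $s\ge2/(Km^2)$. Finally, $\E C_1$ is diagonal, has zero mean on each component, and has norm at most $1$. Hence $\|\Gamma\|_F\le4Km^3$ and $\tau\le9Km^3$.\qed

\subsection{Proof of Theorem~\ref{thm:plain}}

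We write $\poly$ for any quantity bounded by an absolute polynomial in $K,m,1/\eps,1/\delta$. By Proposition~\ref{prop:pauli}, $\tau$ and $1/s$ are $\poly$. We work on the event of Lemma~\ref{lem:init} at level $\delta/2$, with $L$ large enough that $\omega(\theta^0)\le s/2$.

\paragraph{Step 1. A common description.} In both settings there is a representation $\pi$ of the circuit on $\mathbb C^d$ such that
\[
\Ll(\theta)=\tr(J\,\Pi(\theta)),\qquad\Pi(\theta)=\pi(U(\theta))\,\Pi_{\rm in}\,\pi(U(\theta))^*,
\]
where $J$ is Hermitian with $\|J\|\le1$ and $\Pi_{\rm in}$ is an orthogonal projection of rank $r$. In (a), take $d=2^n$, $r=1$, $\pi(U)=U$, $J=O$ and $\Pi_{\rm in}=\rho$. In (b), take $d=2n$, $r=n$, and use~\ref{F:fermion}.

Identify $V$ with its image, $\mathfrak{su}(d)$ or $\mathfrak{so}(d)$. This algebra is simple, so $\bar S=sI$. The Killing form formulas give $\ip XY=\kappa\tr(X^*Y)$, with $\kappa=2d/m$ or $\kappa=(d-2)/m$. In both cases $1/d\le\kappa\le2$, $d\le m$ and $[J,\Pi]\in V$. It follows that $\nabla F=[J,\Pi]/\kappa$.

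Let $\Pi_\star$ minimize $\tr(J\Pi)$ over the orbit of $\Pi_{\rm in}$. The minimum $\lambda_{\min}(O)$ is the sum of the $r$ smallest eigenvalues of $J$. In the decomposition $\ran\Pi_\star\oplus\ker\Pi_\star$, we therefore have $J=\mathrm{diag}(J_1,J_2)$, and all eigenvalues $\lambda_i$ of $J_1$ and $\lambda'_j$ of $J_2$ satisfy $\lambda_i\le\lambda'_j$. We work in eigenbases of the two blocks.

Suppose that $\ran\Pi$ is a graph $\{(v,Zv)\}$. The diagonal blocks of $\Pi$ then satisfy $I-\Pi_{11}\preceq Z^*Z$ and $\Pi_{22}\preceq ZZ^*$. For any $\lambda$ between the two spectra, this gives
\begin{equation}\label{eq:energy}
\tr(J\Pi)-E^\star=\tr\big((\lambda-J_1)(I-\Pi_{11})\big)+\tr\big((J_2-\lambda)\Pi_{22}\big)\le\sum_{i,j}(\lambda_j'-\lambda_i)|Z_{ji}|^2 .
\end{equation}

\paragraph{Step 2. The initial subspace is a graph of polynomial slope.} Let $\Psi_{\rm in}$ and $\Psi_\star$ be $d\times r$ isometries onto the ranges of $\Pi_{\rm in}$ and $\Pi_\star$. Let $\Psi=\pi(U(\theta))\Psi_{\rm in}$ and $p(\theta)=\det(\Psi_\star^*\Psi)$. The range of $\Pi(\theta)$ is a graph exactly when $p(\theta)\ne0$.

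The analytic function $p$ is not identically zero. Otherwise, since $S$ is invertible somewhere, $g\mapsto\det(\Psi_\star^*g\Psi_{\rm in})$ would vanish on an open subset of the connected group $SU(d)$ or $SO(d)$. It would then vanish everywhere, although $\Pi_\star$ lies in the orbit. Hence $p(\theta^0)\ne0$ almost surely. Let $Z_0$ be the corresponding slope.

At $\theta^0$, let $M=\Psi(\Psi_\star^*\Psi)^{-1}\Psi_\star^*$, the projection onto $\ran\Pi$ along $\ker\Pi_\star$. Its lower left block is $Z_0$, and $\partial_jp/p=\tr(Y_jM)$. The matrix $M_0=M-\frac rdI$ belongs to $V+iV$. In (a), this is because it is traceless. In (b), $\ran M$ and $\ker M$ are maximal isotropic subspaces for the form $v^\top w$, so $M^\top=I-M$ and $M_0$ is antisymmetric.

Put $u_j=|\partial_jp/p|=|\tr(Y_jM_0)|$ and $u=\|M_0\|_F/\sqrt\kappa$. From $|Y_j|\le1$ and $S(\theta^0)\succeq\frac s2I$, we get $u_j\le u$ and $\frac1P\sum_ju_j^2\ge\frac s2u^2$. Therefore
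\begin{equation}\label{eq:slope}
\frac1P\sum_j\sqrt{u_j}\ge\frac s2\sqrt u .
\end{equation}
As a function of $\theta_j$ alone, $p=e^{-ik\theta_j}\varphi(e^{i\theta_j})$, where $k\in\{\frac12,1\}$ and $\varphi$ is a polynomial of degree at most $2$. In (a) this is immediate. In (b), the gate is the identity plus two rank-one terms with coefficients $e^{\pm i\theta_j}-1$, and the determinant is affine in each coefficient. Thus $u_j\le1+\sum_y|e^{i\theta_j}-y|^{-1}$, where $y$ runs over the roots of $\varphi$. Since $\theta_j^0$ is uniform, $\E\sqrt{u_j}$ is bounded by an absolute constant. By Markov's inequality and~\eqref{eq:slope}, outside a further event of probability $\delta/2$,
\[
\|Z_0\|_F\le\sqrt\kappa\,u\le z-1\qquad\text{for a deterministic }z=\poly .
\]

\paragraph{Step 3. GD is a perturbed power method.} This step follows the analysis of the noisy power method~\cite{HP}. Let $\bar\eta=\eta s/\kappa$, which is at most $1/2$ for a suitable $q$. Let $T=\lceil2z^2/(\bar\eta\eps)\rceil$, so that $\eta T=\poly$. By Lemma~\ref{lem:propagation}(i), $\omega(\theta^t)\le\poly\cdot\omega(\theta^0)$ for $t\le T$.

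Write $\Pi_t=\Pi(\theta^t)$. Each step has $\ell_1$ length at most $\eta$, so a first-order expansion gives
\[
\pi(U(\theta^{t+1}))\,\pi(U(\theta^t))^*=I-\eta S(\theta^t)\nabla F+O(\eta^2)=I-\bar\eta[J,\Pi_t]+E'_t,
\]
with $\|E_t'\|_F\le\poly\cdot\eta(\eta+\omega(\theta^0))$. Apply this matrix to $(I-\bar\eta\Pi_tJ\Pi_t)v$, which ranges over $\ran\Pi_t$ as $v$ does. The terms of first order in $\bar\eta$ combine into $-\bar\eta Jv$. Hence
\[
\ran\Pi_{t+1}=(I-\bar\eta J+E_t)\ran\Pi_t,\qquad\|E_t\|_F\le\nu\coloneqq\poly\cdot\eta\big(\eta+\omega(\theta^0)\big).
\]
Let $D_i=I-\bar\eta J_i$, whose spectrum lies in $[\frac12,\frac32]$. Suppose that $\ran\Pi_t$ has slope $Z_t$, with $\|Z_t\|_F\le z$ and $\nu z\le1/8$. Then $\ran\Pi_{t+1}$ has slope
\[
Z_{t+1}=(D_2Z_t+N_2)(D_1+N_1)^{-1},\qquad N_i=(E_t)_{i1}+(E_t)_{i2}Z_t,\qquad\|N_i\|_F\le2\nu z .
\]
The linear map $Z\mapsto D_2ZD_1^{-1}$ multiplies the entry $(j,i)$ by a number in $[0,e^{-2\bar\eta(\lambda_j'-\lambda_i)/3}]$, so it does not increase the Frobenius norm. Moreover,
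\[
\|Z_{t+1}-D_2Z_tD_1^{-1}\|_F=\big\|(N_2-D_2Z_tD_1^{-1}N_1)(D_1+N_1)^{-1}\big\|_F\le16\nu z^2 .
\]

\paragraph{Step 4. Conclusion.} Since $\eta T=\poly$, we can choose $q$ so that $L\ge q$ and $\eta\le1/q$ imply $16T\nu z^2\le\sqrt\eps/3$ and $T\le q/\eta$. By induction, $\|Z_t\|_F\le z$ for $t\le T$, and $Z_T$ is within $\sqrt\eps/3$ of the $T$-th iterate of the linear map. We insert this in~\eqref{eq:energy}, and use $ye^{-cy}\le1/(ec)$ and $\lambda'_j-\lambda_i\le2$:
\[
\Ll(\theta^T)-E^\star\le\frac{z^2}{\bar\eta T}+\frac{4\eps}9\le\eps .
\]
The loss does not increase afterwards.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof combines the diffusive spreading of operators in random matchgate circuits~\cite{Dias} with the fact that a flat loss also has small higher derivatives~\cite{CC}.

\paragraph{Step 1. The loss is flat at uniform angles.} Let $u$ and $v$ be the first and last rows of $\pi(U(\theta))\in SO(2n)$. By~\ref{F:fermion}, $\Ll=\pm\sum_j(u_{2j-1}v_{2j}-u_{2j}v_{2j-1})$. Since $n$ is even, each pair $\{2j-1,2j\}$ lies in one half of the index set. Hence
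\[
|\Ll|\le\|(u_a)_{a>n}\|_2+\|(v_a)_{a\le n}\|_2 .
\]
A gate with a uniform angle replaces two adjacent values $\E u_a^2$ by their mean. So $(\E u_a^2)_a$ is the law of a walk started at $1$. In each of $2L$ rounds, this walk moves to a uniform element of its current pair, and the pairings $\{2j-1,2j\}$ and $\{2j,2j+1\}$ alternate.

This walk is the image of the same walk on $\mathbb Z$, folded at $\frac12$ and $2n+\frac12$. On $\mathbb Z$, the midpoint of the current pair performs a simple random walk with $2L-1$ steps. To end beyond $n$ after folding, this midpoint must move by at least $n-1$. By Hoeffding's inequality, this has probability at most $2e^{-(n-1)^2/(4L)}$. The same argument applies to $v$, so
\[
\E\,\Ll(\theta^0)^2\le8e^{-(n-1)^2/(4L)}\le\beta^8 .
\]
The frequencies of the trigonometric polynomial $\Ll$ lie in $\{-1,0,1\}^P$. By Parseval's identity, each partial derivative of $\Ll$ also has second moment at most $\beta^8$. The same bound therefore holds for $\E\|\nabla f(x^0)\|_2^2$ and $\E\|\nabla^2f(x^0)\|_F^2$.

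\paragraph{Step 2. GD stays in the flat region.} Let $y^t$ be the iteration started at $x^0$ and driven by the noise alone. Each $y^t/\sqrt P$ is uniform modulo $2\pi$. By Markov's inequality, with probability at least $1-3(T+1)\beta^4\ge1-2\beta^3$, the quantities $|f(y^t)|$, $\|\nabla f(y^t)\|_2$ and $\|\nabla^2f(y^t)\|$ are at most $\beta^2$ for all $t\le T$.

On this event, let $r_t=\|x^t-y^t\|_2$. Since $\nabla^2f$ is $1$-Lipschitz,
\[
r_{t+1}\le r_t+\eta\big(\beta^2+\beta^2r_t+r_t^2/2\big).
\]
The increment is at most $3\eta\beta^2$ as long as $r_t\le\beta$. Since $3\eta T\beta\le1$, we get $r_t\le\beta$ for all $t\le T$. Hence $|f(x^t)|\le\beta^2+\beta\le2\beta$.\qed

\appendix
\section{Appendix: results used from the literature}\label{app}

\begin{enumerate}[label=(A\arabic*)]
\item\label{F:pinelis} \emph{Martingale concentration}~\cite[Theorem~3.5]{Pinelis}. If $M_1,\dots,M_L$ are martingale differences in a Euclidean space with $\|M_i\|\le\tau$, then $\P(\max_\ell\|\sum_{i\le\ell}M_i\|\ge y)\le2e^{-y^2/(2L\tau^2)}$.

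\item\label{F:lee} \emph{Unstable fixed points}~\cite{Lee}. Let $\Phi$ be a $C^1$ map from a manifold to itself whose differential is everywhere invertible. Call a fixed point unstable if the differential there has an eigenvalue of modulus larger than $1$. The points whose orbit converges to an unstable fixed point form a null set.

\item\label{F:jin} \emph{Perturbed GD}~\cite{Jin}. Let $f:\RR^P\to[-1,1]$ have $1$-Lipschitz gradient and Hessian, and let $\eps_0,\delta\in(0,1)$. Consider $x^{t+1}=x^t-\eta(\nabla f(x^t)+\sigma\zeta^t/\sqrt P)$ with independent standard Gaussian vectors $\zeta^t$. There are $\eta=\tilde\Theta(1)$, $\sigma=\tilde\Theta(\eps_0)$ and $T=\tilde O(\eps_0^{-2})$ such that, from any $x^0$ and with probability at least $1-\delta$, some $t\le T$ satisfies $\|\nabla f(x^t)\|_2\le\eps_0$ and $\nabla^2f(x^t)\succeq-\sqrt{\eps_0}I$. The tildes hide factors polylogarithmic in $P$, $1/\eps_0$ and $1/\delta$.

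\item\label{F:roots} \emph{Roots}~\cite{Knapp}. Commuting elements of $V$ lie in a maximal abelian subalgebra $\mathfrak t$. There is an orthogonal decomposition $V=\mathfrak t\oplus\bigoplus_{\alpha>0}V_\alpha$, where $V_\alpha$ is a plane on which $\ad_Y$, $Y\in\mathfrak t$, acts as $\alpha(Y)$ times a fixed quarter turn. The positive roots can be chosen nonnegative on any given element of $\mathfrak t$. Each of them is a combination of the simple roots with integer coefficients in $[0,6]$. The basis $(\varpi_i)$ of $\mathfrak t$ dual to the simple roots thus has at most $m/3$ elements, and $|\varpi_i|\le\|\varpi_i\|\le6$. The Weyl group acts orthogonally on $\mathfrak t$ and permutes the roots. Its images of the cone spanned by the $\varpi_i$ cover $\mathfrak t$.

\item\label{F:kostant} \emph{Optimal alignment}~\cite{Kostant}. If $A,Y\in\mathfrak t$ satisfy $\alpha(A)\alpha(Y)\ge0$ for all roots, that is, if they lie in a common closed Weyl chamber, then $\ip AY=\max_{R\in G}\ip A{RY}$.

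\item\label{F:bott} \emph{Morse--Bott property}~\cite{Atiyah}. A linear function on an adjoint orbit of a compact group is Morse--Bott: its critical set is a finite union of compact submanifolds, and its Hessian is non-degenerate in the normal directions. The pullback $F$ to $G$ has the same property. Inequality~\eqref{eq:PL} follows by Taylor expansion near the critical set and by compactness elsewhere.

\item\label{F:fermion} \emph{Matchgates}~\cite{TD,JM}. The Majorana operators are $\gamma_{2j-1}=\mathsf Z_1\cdots\mathsf Z_{j-1}\mathsf X_j$ and $\gamma_{2j}=\mathsf Z_1\cdots\mathsf Z_{j-1}\mathsf Y_j$. For a matchgate circuit, $U^*\gamma_aU=\sum_b\pi(U)_{ab}\gamma_b$ defines a representation into $SO(2n)$. The gate generated by $\pm i\gamma_a\gamma_b$ rotates the coordinates $a,b$ by $\pm\theta$. We have $\mathsf Z_j=-i\gamma_{2j-1}\gamma_{2j}$ and $\mathsf X_j\mathsf X_{j+1}=-i\gamma_{2j}\gamma_{2j+1}$.

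For a computational basis state, $(\Pi_{\rm in})_{ab}=\frac12\tr(\rho\gamma_a\gamma_b)$ is an orthogonal projection of rank $n$ with $\Pi_{\rm in}^\top=I-\Pi_{\rm in}$. It is block diagonal on the pairs $\{2j-1,2j\}$. If $iO\in\g$, then $O=\frac12\sum_{a,b}J_{ba}\gamma_a\gamma_b$ with $J$ Hermitian and antisymmetric. Moreover, $\|J\|\le\|O\|$, and $\lambda_{\min}(O)$ is the sum of the $n$ smallest eigenvalues of $J$.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{AK} E.~Anschuetz and B.~Kiani. Quantum variational algorithms are swamped with traps. \emph{Nature Communications}, 2022.
\bibitem{Atiyah} M.~Atiyah. Convexity and commuting Hamiltonians. \emph{Bull. London Math. Soc.}, 1982.
\bibitem{Brockett} R.~Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.}, 1991.
\bibitem{CC} M.~Cerezo and P.~Coles. Higher order derivatives of quantum neural networks with barren plateaus. \emph{Quantum Sci. Technol.}, 2021.
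\bibitem{Chizat} L.~Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167, 2025.
\bibitem{Dias} B.~Dias, M.~Haque, P.~Ribeiro and P.~McClarty. Diffusive operator spreading for random unitary free fermion circuits. arXiv preprint, 2021.
\bibitem{QAOA} E.~Farhi, J.~Goldstone and S.~Gutmann. A quantum approximate optimization algorithm. arXiv:1411.4028, 2014.
\bibitem{Fontana} E.~Fontana et al. Characterizing barren plateaus in quantum ans\"atze with the adjoint representation. \emph{Nature Communications}, 2024.
\bibitem{Goh} M.~Goh, M.~Larocca, L.~Cincio, M.~Cerezo and F.~Sauvage. Lie-algebraic classical simulations for quantum computing. arXiv:2308.01432, 2023.
\bibitem{Gordin} M.~Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 1969.
\bibitem{HP} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. \emph{NeurIPS}, 2014.
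\bibitem{HL} A.~Harrow and R.~Low. Random quantum circuits are approximate 2-designs. \emph{Comm. Math. Phys.}, 2009.
\bibitem{Jin} C.~Jin, P.~Netrapalli, R.~Ge, S.~Kakade and M.~Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{J. ACM}, 2021.
\bibitem{JM} R.~Jozsa and A.~Miyake. Matchgates and classical simulation of quantum circuits. \emph{Proc. R. Soc. A}, 2008.
\bibitem{KLM} B.~Kiani, S.~Lloyd and R.~Maity. Learning unitaries by gradient descent. arXiv:2001.11897, 2020.
\bibitem{Knapp} A.~Knapp. \emph{Lie Groups Beyond an Introduction}. Birkh\"auser, second edition, 2002.
\bibitem{Kostant} B.~Kostant. On convexity, the Weyl group and the Iwasawa decomposition. \emph{Ann. Sci. \'Ec. Norm. Sup.}, 1973.
\bibitem{Larocca} M.~Larocca, N.~Ju, D.~Garc\'ia-Mart\'in, P.~Coles and M.~Cerezo. Theory of overparametrization in quantum neural networks. \emph{Nature Computational Science}, 2023.
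\bibitem{Lee} J.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~Jordan and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Programming}, 2019.
\bibitem{Malvetti} E.~Malvetti, C.~Arenz, G.~Dirr and T.~Schulte-Herbr\"uggen. Randomized gradient descents on Riemannian manifolds: almost sure convergence to global minima in and beyond quantum optimization. arXiv:2405.12039, 2024.
\bibitem{Pervez} M.~Pervez, A.~Haqq, N.~McMahon and C.~Arenz. Riemannian gradient descent-based quantum algorithms for ground state preparation with guarantees. arXiv:2512.13401, 2025.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{Rabitz} H.~Rabitz, M.~Hsieh and C.~Rosenthal. Quantum optimally controlled transition landscapes. \emph{Science}, 2004.
\bibitem{Ragone} M.~Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. \emph{Nature Communications}, 2024.
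\bibitem{TD} B.~Terhal and D.~DiVincenzo. Classical simulation of noninteracting-fermion quantum circuits. \emph{Phys. Rev. A}, 2002.
\bibitem{Wiedmann} M.~Wiedmann, D.~Burgarth, G.~Dirr, T.~Schulte-Herbr\"uggen, E.~Malvetti and C.~Arenz. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295, 2025.
\bibitem{Wiersema} R.~Wiersema et al. Exploring entanglement and optimization within the Hamiltonian variational ansatz. \emph{PRX Quantum}, 2020.
\bibitem{WK} R.~Wiersema and N.~Killoran. Optimizing quantum circuits with Riemannian gradient flow. arXiv:2202.06976, 2022.
\bibitem{YCW} X.~You, S.~Chakrabarti and X.~Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481, 2022.
\end{thebibliography}

\end{document}
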